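# Classifying the kernels of Deep Kernel Shaping using ensembles of plain networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Kernel Shaping (DKS) makes the C map of every subnetwork vanish at 0, and bounds its slope at 1 by a constant $\zeta$. We ask which kernels this procedure can produce as the architecture ranges over all directed acyclic graphs.

For smooth activation functions such as tanh and softplus, we show that every DKS network has the C map of an ensemble of parallel skip-free networks. The error is proportional to the nonlinearity of a single layer, uniformly over architectures. The deep limits of DKS kernels are exactly the Pick functions that fix 0 and 1 and are analytic across $(-\infty,1]$. Members of the ensemble may violate the slope bound, but their slopes never exceed $(2\zeta-1)^2$, and this constant is sharp.

The extreme architecture repeatedly re-injects its input. For every activation function and every per-layer slope, it maximizes all convex statistics of the kernel's degree distribution simultaneously. We also find the sharp range of spectral decay rates of the limiting Neural Tangent Kernel, and show that with RELU the only deep limit is the linear kernel.

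## 1 Introduction

Deep Kernel Shaping (Martens et al., 2021) aims to separate the design of a network from the problem of training it. The user picks an architecture, and DKS transforms the activation functions so that the C map of each subnetwork $g$ satisfies $C_g(0)=0$ and $C_g'(1)\le\zeta$. This keeps the network's kernel from degenerating.

These conditions appear to leave the shape of the kernel almost entirely open. Every positive definite function $F$ with $F(0)=0$, $F(1)=1$ and $F'(1)\le\zeta$ is compatible with them, and one hidden layer can realize any of these if the activation function may be chosen freely (Simon et al., 2022). In DKS the activation function is given, and the freedom lies in the architecture. So which kernels can be obtained by varying the architecture?

The starting point for our answer is the family
$$M_s(c)=\frac{c}{s-(s-1)c},\qquad s\ge1 .$$
With a smooth activation function, $M_s$ is the limiting C map of a deep ***plain network*** (one without skip connections) whose slope is $s$. We show that every other architecture gives a mixture $\int M_s\,d\nu(s)$, however its skip connections are nested or crossed. This makes precise, at the level of kernels, the view of Veit et al. (2016) that networks with skip connections are ensembles. However, $\nu$ is generally *not* the distribution of slopes over the network's paths. It is the spectral measure of a symmetric matrix built from the architecture.

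We also find an unexpected consequence of imposing the slope bound on *all* subnetworks. Although it concerns only first derivatives, it confines $\nu$ to $[1,(2\zeta-1)^2]$. Every limiting kernel is therefore analytic in a disc of radius $1+\frac1{4\zeta(\zeta-1)}$, and no choice of architecture can make it rougher.

## 2 Outline

Part I gives our definitions (Section 3) and analyzes a single transformed layer (Section 4). Part II contains the main results: the ensemble representation (Section 5), the extreme architecture (Section 6), and the classification of deep limits (Section 7). Part III applies these to the Neural Tangent Kernel (Section 8), discusses previous work (Section 9), and concludes. The proofs are in Part IV.

# Part I. Theoretical preliminaries

## 3 Networks, C maps, and deep limits

### 3.1 Architectural assumptions

An ***architecture*** is a finite directed acyclic graph with one input vertex and one output vertex $f$, in which every vertex has a path to $f$. Each non-input vertex $v$ is of one of two types.

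- A ***nonlinear vertex*** has one parent $u$. It represents a combined layer, which is an affine layer followed by an element-wise nonlinearity.
- A ***sum vertex*** has parents $u_i$ and non-zero weights with $\sum_iw_i^2=1$. It represents a normalized sum or a concatenation.

We assume there is at least one nonlinear vertex, and we also write $f$ for the whole network. Given a local C map $\mathcal C$, the C map of the subnetwork from the input to $v$ is defined by
$$C_{\rm in}(c)=c,\qquad C_v=\mathcal C\circ C_u,\qquad C_v=\sum_iw_i^2C_{u_i},\tag{1}$$
at input, nonlinear and sum vertices respectively. These maps describe the infinite-width kernel at initialization, as a function of the cosine similarity $c$ of two inputs.

### 3.2 The DKS conditions

DKS replaces an activation function $\phi$ by $\hat\phi(x)=\gamma(\phi(\alpha x+\beta)+\delta)$. For $x\sim\mathcal N(0,1)$, the four constants must satisfy
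$$\mathbb E[\hat\phi]=0,\qquad\mathbb E[\hat\phi^2]=1,\qquad\mathbb E[\hat\phi'^2]=\psi,\qquad\mathbb E[x\hat\phi\hat\phi']=1.\tag{2}$$
The local C map is then $\mathcal C(c)=\sum_{k\ge1}a_kc^k$, where $a_k$ is the square of the $k$-th orthonormal Hermite coefficient of $\hat\phi$ (Daniely et al., 2016). Thus $\sum a_k=1$ and $\sum ka_k=\psi$.

The ***slope*** of a vertex is $m_v=C_v'(1)$. It equals 1 at the input, is multiplied by $\psi$ at nonlinear vertices, and is averaged at sum vertices. It is therefore a polynomial $p_v(\psi)$. A subnetwork from $u$ to $v$ has slope $m_v/m_u\le m_v$, so the maximal slope function of Martens et al. is $\mu(\psi)=\max_vp_v(\psi)$.

We call a network ***$\zeta$-bounded*** if $\mu(\psi)\le\zeta$, and a ***DKS network*** if $\mu(\psi)=\zeta$. Throughout, we assume $1<\psi<\zeta$ and write
$$\varepsilon=\psi-1,\qquad S=(2\zeta-1)^2=1+4\zeta(\zeta-1).$$

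### 3.3 Degree distributions and deep limits

Let $\mathcal P$ be the set of series $F(c)=\sum_{k\ge1}b_kc^k$ with $b_k\ge0$ and $\sum b_k=1$. All of our C maps belong to $\mathcal P$. The ***degree*** of $F$ is the random variable $N_F$ with $\Pr(N_F=k)=b_k$. Its mean is $F'(1)$.

We use the norm $\|\sum b_kc^k\|=\sum|b_k|$, which dominates the supremum over $[-1,1]$. The set $\{F\in\mathcal P:F'(1)\le\zeta\}$ is compact in this norm.

A ***deep limit*** is a limit of C maps of DKS networks with a common $\phi$ and $\zeta$, along which $\psi\to1$. The architectures in the sequence need not resemble each other in any way. For a plain network of depth $D$ we have $\psi=\zeta^{1/D}$, so this extends the usual large-depth limit.

## 4 Local C maps under DKS

### 4.1 Smooth activation functions

The excess slope of a layer decomposes as $\varepsilon=\sum_{k\ge2}(k-1)a_k$. We denote the share contributed by degrees above 2 by
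$$\eta=1-a_2/\varepsilon\in[0,1].$$

We call $\phi$ ***regular*** if it is smooth, each of its derivatives of order at least 1 is bounded, and $\phi''^2+2\phi'\phi'''$ has a simple zero $\beta_0$ with $\phi'(\beta_0)\phi''(\beta_0)\ne0$. The following is proved in Appendix B.

**Proposition 1.** *Suppose $\phi$ is regular. For all $\psi$ sufficiently close to 1, Equations (2) have a solution such that, as $\psi\to1$,*
$$\beta\to\beta_0,\qquad\alpha\sim\sqrt{2\varepsilon}\,\left|\frac{\phi'(\beta_0)}{\phi''(\beta_0)}\right|,\qquad\eta=O(\varepsilon).$$

For regular activation functions we always use this solution.

**Remark 2.** For tanh we have $\phi''^2+2\phi'\phi'''=4(1-\tanh^2)^2(4\tanh^2-1)$. For softplus it equals $\sigma^2(1-\sigma)(3-5\sigma)$, where $\sigma$ is the logistic sigmoid. So both are regular, with $\beta_0=\pm\frac12\log3$ and $\beta_0=\log\frac32$ respectively.

For 100 layers and $\zeta=1.5$, the leading-order values of $(\alpha,\beta)$ are $(0.0901,-0.549)$ and $(0.225,0.405)$. Martens et al. found $(0.0904,-0.560)$ and $(0.228,0.408)$ numerically.

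### 4.2 The RELU case

For RELU, DKS drops the last condition in (2). The kink then moves into the tail of the Gaussian as $\psi\to1$, and the excess slope is spent on ever higher degrees. This settles our question for RELU (see Appendix B).

**Proposition 3.** *For $\zeta$-bounded networks with transformed RELU activations, as $\psi\to1$,*
$$\|C_f-\mathrm{id}\|=O\left(\frac{\zeta-1}{\log(1/\varepsilon)}\right)$$
*uniformly over architectures. In particular, the only deep limit is the identity.*

# Part II. The possible shapes of the kernel

## 5 Every DKS network has the kernel of an ensemble

The maps $M_s$ belong to $\mathcal P$, with coefficients $s^{-1}(1-1/s)^{k-1}$. They satisfy $M_s'(1)=s$ and $M_s\circ M_t=M_{st}$.

An ***ensemble*** is a mixture $F=\int M_s\,d\nu(s)$, where $\nu$ is a probability measure on $[1,\infty)$. This measure is unique, since the numbers $\Pr(N_F>k)=\int(1-1/s)^kd\nu$ are the moments of a bounded random variable.

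Let $G_v$ be the map obtained from (1) by replacing $\mathcal C$ with $M_\psi$. It depends only on the architecture and $\psi$. The following is proved in Appendix C.

**Theorem 4.** *Suppose $f$ is a $\zeta$-bounded network. There is a finitely supported probability measure $\nu_f$ on $[1,(2\zeta-1)^2]$, with mean $m_f$, such that $G_f=\int M_s\,d\nu_f(s)$ and*
$$\Big\|C_f-\int M_s\,d\nu_f(s)\Big\|\le2(\zeta-1)(\eta+2\varepsilon).$$
*More precisely, let $K=\max_vG_v''(1)/(2m_v)$. Then $K\le\zeta(\zeta-1)$, and the largest atom $s_{\max}$ of $\nu_f$ satisfies*
$$1+K\le s_{\max}\le1+4K.$$

For a regular activation function the error is $O(\varepsilon)$, with a constant that doesn't depend on the size or topology of the network. The quantity $K$ can be computed in one pass over the graph.

**Remark 5.** The proof also gives $\operatorname{Var}(\nu_f)\le p_f(\psi^2)-p_f(\psi)^2$. Suppose $f$ is a sequence of blocks, each with at most $B$ nonlinear layers along any path. This variance is then $O(\psi^B-1)$ (see Appendix C). So ResNets with blocks of bounded depth have the same deep limit $M_\zeta$ as plain networks, whatever their branch weights. Only long-range skip connections can change the limit.

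## 6 Which architecture is the most extreme?

The slope bound controls the mean of the degree $N_{C_f}$. In this section we determine how spread out the degree can be. Here $\mathcal C$ may be *any* element of $\mathcal P$ with slope $\psi$, and $\psi$ need not be close to 1.

The ***saturated ladder*** with $n$ rungs begins with $j$ plain layers, where $\psi^j\le\zeta<\psi^{j+1}$. Each rung then takes a normalized sum of the current output and the network's input, weighted to bring the slope down to $\zeta/\psi$, and applies one combined layer. Every rung thus ends at slope $\zeta$, and the ladder is a DKS network for all $n\ge1$.

From the second rung onward, the squared weight on the current output is
$$r=\frac{\zeta/\psi-1}{\zeta-1}.$$
So the ladder's C map $Y_n$ obeys $Y_{n+1}=\mathcal C\circ(rY_n+(1-r)\mathrm{id})$.

**Theorem 6.** *The maps $Y_n$ converge to the unique $Y\in\mathcal P$ satisfying*
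$$Y(c)=\mathcal C\big(rY(c)+(1-r)c\big).\tag{3}$$
*Suppose $f$ is any $\zeta$-bounded network with local C map $\mathcal C$, and let $\lambda=(m_f-1)/(\zeta-1)$. Then for every convex function $h$ on the positive integers,*
$$\mathbb E[h(N_{C_f})]\le(1-\lambda)h(1)+\lambda\,\mathbb E[h(N_Y)].$$
*For every $\mathcal C$, $\zeta$, $h$ and $\lambda\in(0,1]$, the right-hand side is the supremum of the left-hand side over such networks.*

The proof is in Appendix D. It uses the same sequence of architectures for every $h$, and for every activation function with the given slope.

**Remark 7.** Taking $h(k)=k(k-1)\cdots(k-j+1)$ gives the sharp bounds $C_f^{(j)}(1)\le\lambda Y^{(j)}(1)$ for all $j\ge2$. For example,
$$C_f''(1)\le(m_f-1)\,(\zeta/\psi)^2\,\mathcal C''(1)/\varepsilon .$$

## 7 Classification of the deep limits

Let $\mathcal K_\zeta$ be the set of deep limits for a regular activation function and slope bound $\zeta$. Let $\mathcal E(t)$ be the set of ensembles whose measure is supported on $[1,t]$. The following is proved in Appendix E.

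**Theorem 8.**

1. *The set $\mathcal K_\zeta$ is the same for all regular activation functions, and*
$$\mathcal E(\zeta)\subset\mathcal K_\zeta\subset\mathcal E\big((2\zeta-1)^2\big).$$

2. *Neither constant can be improved. In particular, saturated ladders have the deep limit*
$$Y_*(c)=\frac{2\zeta-1-\sqrt{(2\zeta-1)^2-4\zeta(\zeta-1)c}}{2(\zeta-1)},$$
*whose measure is*
$$d\nu_*(s)=\frac1{2\pi(\zeta-1)s}\sqrt{\frac{S-s}{s-1}}\,ds,\qquad1<s<S.$$

3. *A function $F:[-1,1]\to\mathbb R$ belongs to $\mathcal K_\zeta$ for some $\zeta$ if and only if $F(0)=0$, $F(1)=1$, and, for some $R>1$, $F$ extends to a holomorphic function on $\mathbb C\setminus[R,\infty)$ which maps the upper half-plane into itself.*

This class is much smaller than the class of positive definite functions. The Taylor coefficients of a deep limit are the moments of a measure on $[0,1)$, so they are non-increasing and log-convex. No architecture can make a DKS kernel approach a nonlinear polynomial kernel, or the centered Gaussian kernel $(e^{ac}-1)/(e^a-1)$.

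**Remark 9.** It matters that the slope bound applies to all subnetworks. If it applied only to the whole network, parallel plain networks would give every $\nu$ on $[1,\infty)$ with mean at most $\zeta$. This includes kernels with $F''(1)=\infty$.

**Remark 10.** The ladder shows that $\nu$ differs from the distribution over paths. A path traced backward from the output survives each rung with probability $r$. If $L$ is its number of nonlinear layers, then in the limit its slope $\psi^L$ has the Pareto tail $s^{-\zeta/(\zeta-1)}$, whereas $\nu_*$ has compact support.

# Part III. Additional analysis and conclusions

## 8 Neural Tangent Kernel analysis

Consider a fully-connected network with one trainable weight matrix per combined layer, in the NTK parameterization, and with sums realized as weighted concatenations. Its infinite-width Neural Tangent Kernel (NTK) obeys the standard recursion (Jacot et al., 2018; Yang, 2020), which we take as our definition:
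$$\Theta_{\rm in}=0,\qquad\Theta_v=(\mathcal C'\circ C_u)\cdot(\Theta_u+C_u),\qquad\Theta_v=\sum_iw_i^2\Theta_{u_i}.\tag{4}$$
By induction $\varepsilon\Theta_v(1)=\psi(m_v-1)$, so the natural normalization is $\varepsilon\Theta_f$. A final linear layer adds $\varepsilon C_f$ to this, which vanishes in the limit.

The following is proved in Appendix F.

**Theorem 11.** *Consider a sequence of DKS networks with a regular activation function and deep limit $F=\sum b_kc^k=\int M_s\,d\nu$, where $m=F'(1)>1$. The kernels $\varepsilon\Theta_f$ form a precompact sequence, and each limit point $T=\sum\theta_kc^k$ has the following properties.*

1. *There is a constant $\Lambda$, depending only on $\zeta$ and $m$, such that*
$$\Lambda^{-1}kb_k\le\theta_k\le\Lambda kb_k\qquad\text{for all }k\ge1.$$

2. *Let $\omega_j$ be the eigenvalue of $T$ on spherical harmonics of degree $j$, on the unit sphere of $\mathbb R^d$ with $d\ge2$. Let $\bar s=\max\operatorname{supp}\nu$. Then*
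$$\limsup_{j\to\infty}\omega_j^{1/j}=\frac{\sqrt{2\bar s-1}-1}{\sqrt{2\bar s-1}+1}.$$

By the first part and the Schur product theorem, the limiting NTK matrix on any normalized dataset is within a factor $\Lambda$ of the kernel matrix of $cF'(c)$, in the positive semidefinite order. So $\nu$ alone determines the NTK's reproducing kernel Hilbert space, up to equivalent norms.

When $m=\zeta$, Theorem 8 gives $\zeta\le\bar s\le(2\zeta-1)^2$. Plain networks attain the lower end and saturated ladders attain the upper end. At the default $\zeta=1.5$, the corresponding decay rates are about $0.17$ and $0.45$. Thus the architecture can enlarge the NTK's high-frequency eigenvalues by an exponential factor, but it cannot prevent their exponential decay.

## 9 Relationship to previous work

### 9.1 Depth limits of shaped networks

Zhang et al. (2022) derived an ODE limit for the C map of plain networks with tailored rectifiers. Li et al. (2022) derived a covariance SDE for shaped networks, whose drift for smooth activation functions is quadratic and depends only on low-order derivatives of $\phi$. Li and Nica (2024) related such limits to ResNets, and Hanin and Jiang (2026) used them to study Bayesian inference.

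The limit $M_\zeta$ for plain networks, and its agreement with the ResNet limit, are in line with these works, and we don't claim them as new. Those works each treat particular families of architectures. To our knowledge, the range of kernels over all architectures has not been studied before.

### 9.2 Branching processes and kernel spectra

The degree of a compositional kernel is the number of leaves of a branching process on the network's graph. This idea is due to Daniely et al. (2017), and was developed for plain networks by Liang and Tran-Bach (2020). In this language, $M_s$ is the classical generating function of a Yule process.

Equation (3) is the kernel equation of an input-injected equilibrium model (Bai et al., 2019; Feng and Kolter, 2023). Our contribution is its extremality.

For standard RELU networks, neither depth nor residual connections change the polynomial decay rate of the NTK's eigenvalues (Bietti and Bach, 2021; Belfer et al., 2021). Theorem 11 shows that the decay rate under DKS does depend on the architecture.

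### 9.3 Tools from analysis

The effect of a nonlinear vertex on $\nu$ is a Boolean convolution power, also called the $t$-transformation (Bożejko and Wysoczański, 2001). Lemma 13 below is a resolvent form of the martingale Carleson embedding theorem with its constant 4, and its proof follows the Bellman function method (Nazarov et al., 2001). Related criteria for superlinear integral equations appear in Kalton and Verbitsky (1999). Our observation is that the DKS condition on subnetworks supplies the required Carleson condition.

## 10 Conclusions

With regular activation functions, DKS determines much more of a deep network's kernel than its defining conditions suggest. The activation function is forgotten, and the architecture enters only through a probability measure on $[1,(2\zeta-1)^2]$. Plain networks and ResNets correspond to a single point mass, while repeated input injection reaches the far end of this interval. The same measure determines the spectral decay of the NTK.

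## 11 Limitations and future directions

- Theorem 8 describes $\bigcup_\zeta\mathcal K_\zeta$ exactly. For a fixed $\zeta$ it gives the best possible inclusions in terms of supports, but both are strict. We don't have an exact membership test for a single $\mathcal K_\zeta$.
- All of our results concern infinite-width kernels at initialization. They don't address feature learning, and we haven't tested whether saturated ladders train better in practice.
- Theorem 11 takes $\psi\to1$ before $j\to\infty$. At a fixed $\psi$, frequencies whose eigenvalues are of order $\varepsilon$ or smaller may still depend on the activation function.

# Part IV. Appendix

## A General purpose lemmas

The norm $\|\cdot\|$ is submultiplicative, so $\|U^k-V^k\|\le k\|U-V\|$ for $U,V\in\mathcal P$. It follows that
$$\|F\circ U\|\le\|F\|,\qquad\|F\circ U-F\circ V\|\le F'(1)\|U-V\|,\tag{5}$$
where the second inequality requires $F$ to have non-negative coefficients.

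**Lemma 12.** *Suppose numbers $e_v$ satisfy $e_{\rm in}=0$, $e_v\le\psi e_u+\varepsilon\Delta$ at nonlinear vertices, and $e_v\le\sum_iw_i^2e_{u_i}$ at sum vertices. Then $e_v\le\Delta(m_v-1)$ for all $v$.*

*Proof.* The numbers $\Delta(m_v-1)$ satisfy the same relations with equality, because $\psi m_u-1=\psi(m_u-1)+\varepsilon$. The claim follows by induction over the graph. ∎

**Lemma 13.** *Define power series $H_v(x)$ and numbers $K_v$ as follows. At the input, $H=1$ and $K_{\rm in}=0$. At a nonlinear vertex, for some $d_v\ge0$,*
$$H_v=\frac{H_u}{1-d_vxH_u},\qquad K_v=K_u+d_v.$$
*At a sum vertex, $(H_v,K_v)$ is a convex combination of the pairs $(H_{u_i},K_{u_i})$. If $K>0$ and $K_v\le K$ for all $v$, then each $H_v$ converges at $x=1/(4K)$, with value at most $1+K_v/K\le2$.*

*Proof.* All of the series have non-negative coefficients and constant term 1. The claim holds at the input and is preserved by convex combinations.

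At a nonlinear vertex, let $y=1+K_u/K$ and $\tilde y=1+K_v/K$, so that $1\le y\le\tilde y\le2$. At $x=1/(4K)$ we have $d_vx=(\tilde y-y)/4$, and so
$$\frac1{H_u(x)}-d_vx\ \ge\ \frac1y-\frac{\tilde y-y}{y\tilde y}\ =\ \frac1{\tilde y}\ >\ 0.$$
Therefore $H_v(x)=\sum_{n\ge0}(d_vx)^nH_u(x)^{n+1}$ converges and is at most $\tilde y$. ∎

## B Mathematical details for Section 4

### B.1 Proof of Proposition 1

With $\phi$ and its derivatives evaluated at $\alpha x+\beta$, define
$$V=\operatorname{Var}(\phi),\qquad V_1=\alpha^2\mathbb E[\phi'^2],\qquad V_2=\alpha^2\operatorname{Cov}(\phi,\phi'').$$
These are smooth functions of $(\alpha,\beta)$, and are even in $\alpha$. The first two conditions in (2) hold with $\delta=-\mathbb E[\phi]$ and $\gamma=V^{-1/2}$. By Gaussian integration by parts, the other two become $V_1/V=\psi$ and $(V_1+V_2)/V=1$.

The squared Hermite coefficients of $x\mapsto\phi(\alpha x+\beta)$ are $\tilde a_k=\alpha^{2k}\mathbb E[\phi^{(k)}]^2/k!$. Parseval's identity gives
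$$V=\sum_{k\ge1}\tilde a_k,\qquad V_1=\sum_kk\tilde a_k,\qquad\sum_kk(k-1)(k-2)\tilde a_k=\alpha^6\mathbb E[\phi'''^2]=O(\alpha^6).\tag{6}$$
Using this, together with a Taylor expansion for $V_2$, we get
$$V=\alpha^2\phi'(\beta)^2+O(\alpha^4),\qquad V_1-V=\tfrac12\alpha^4\phi''(\beta)^2+O(\alpha^6),\qquad V_2=\alpha^4\phi'(\beta)\phi'''(\beta)+O(\alpha^6).$$
Hence $V_1/V-1=\alpha^2U_1$ and $(V_1+V_2)/V-1=\alpha^2U_2$, where $U_1$ and $U_2$ are smooth near $(0,\beta_0)$ and
$$U_1(0,\beta)=\frac{\phi''^2}{2\phi'^2}(\beta),\qquad U_2(0,\beta)=\frac{\phi''^2+2\phi'\phi'''}{2\phi'^2}(\beta).$$

Because $\beta_0$ is a simple zero, the implicit function theorem gives a smooth curve $\beta(\alpha)$ with $\beta(0)=\beta_0$ on which $U_2=0$. Since $U_1(0,\beta_0)>0$, the quantity $\varepsilon=\alpha^2U_1(\alpha,\beta(\alpha))$ takes every sufficiently small positive value along this curve, with the stated asymptotics for $\alpha$.

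Finally, $a_k=\tilde a_k/V$, so (6) gives $\eta\varepsilon=\sum_{k\ge3}(k-1)a_k=O(\alpha^4)=O(\varepsilon^2)$. ∎

### B.2 Proof of Proposition 3

By homogeneity and the symmetry of the Gaussian, we may take $\hat\phi(x)=\gamma((x+b)_++\delta)$. Let $p=\Pr(x<-b)$. Then
$$a_1=\mathbb E[\hat\phi']^2=\gamma^2(1-p)^2,\qquad\psi=\gamma^2(1-p).$$
Since $1-a_1\le\varepsilon$, we have $\psi p=\psi-a_1\le2\varepsilon$. So as $\varepsilon\to0$ we get $\gamma^2\to1$, $b\to+\infty$, and $b^2\ge(2-o(1))\log(1/\varepsilon)$.

The function $(x+b)_+$ differs from $(-x-b)_+$ by an affine function. Using $\Pr(-x-b>t)\le pe^{-bt}$ for $t\ge0$, we obtain
$$1-a_1=\sum_{k\ge2}a_k\le\gamma^2\mathbb E[(-x-b)_+^2]\le\frac{2\gamma^2p}{b^2}=O\left(\frac{\varepsilon}{\log(1/\varepsilon)}\right).$$

The numbers $e_v=1-C_v'(0)$ are averaged at sum vertices, and satisfy $e_v\le e_u+(1-a_1)$ at nonlinear vertices. Since $\|C_f-\mathrm{id}\|=2e_f$, Lemma 12 finishes the proof. ∎

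## C Mathematical details for Section 5

### C.1 Proof of Theorem 4

**The representation.** For $c\in(0,1]$ let $z=1/c-1$, so that $M_s(c)=1/(1+sz)$. We claim that for each vertex there is a symmetric matrix $A_v\succeq I$ and a unit vector $\xi_v$ with
$$G_v(c)=\xi_v^\top(I+zA_v)^{-1}\xi_v.$$
At the input, take $A=1$ and $\xi=1$. At a sum vertex, take $A_v=\bigoplus_iA_{u_i}$ and $\xi_v=\bigoplus_iw_i\xi_{u_i}$.

At a nonlinear vertex, write $A_u=\begin{pmatrix}a&b^\top\\b&D\end{pmatrix}$ in an orthonormal basis starting with $\xi_u$. The Schur complement formula gives
$$1/G_u-1=za-z^2b^\top(I+zD)^{-1}b.$$
The relation $G_v=M_\psi\circ G_u$ says that $1/G_v-1=\psi(1/G_u-1)$. So we can take $\xi_v=\xi_u$ and
$$A_v=\begin{pmatrix}\psi a&\sqrt\psi\,b^\top\\\sqrt\psi\,b&D\end{pmatrix}=WA_uW,\qquad W=\operatorname{diag}(\sqrt\psi,1,\dots,1).\tag{7}$$
As $A_v\succeq W^2\succeq I$, the claim follows.

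By the spectral theorem, $G_v=\int M_s\,d\nu_v$, where $\nu_v$ is the spectral measure of $A_v$ at $\xi_v$. Its mean is $G_v'(1)=m_v$.

**The support.** Since $M_s(1+x)-1=sx/(1-(s-1)x)$, the function
$$H_v(x)=\frac{G_v(1+x)-1}{m_vx}=\sum_{j\ge0}x^j\int(s-1)^j\,\frac{s\,d\nu_v(s)}{m_v}\tag{8}$$
obeys the recursion of Lemma 13. The increments are $d_v=\varepsilon m_u$, and the convex weights are $w_i^2m_{u_i}/m_v$. The associated numbers are $K_v=H_v'(0)=G_v''(1)/(2m_v)$.

The products $m_vK_v$ are averaged with weights $w_i^2$ at sum vertices. At nonlinear vertices,
$$m_vK_v=\psi m_uK_u+\varepsilon m_um_v\le\psi m_uK_u+\varepsilon\zeta^2.$$
Lemma 12 thus gives $K_v\le\zeta^2(1-1/m_v)\le\zeta(\zeta-1)$.

By Lemma 13, the series (8) converges at $x=1/(4K)$. This forces $s_{\max}\le1+4K\le S$.

For the lower bound, (8) shows that $K_v$ is an average of $s-1$ over the atoms of $\nu_v$. So the radius of convergence of $H_v$ is at most $1/K_v$. Every vertex has a path to $f$, so the recursion shows that $H_f$ dominates a positive multiple of $H_v$, coefficient by coefficient. The radius $1/(s_{\max}-1)$ of $H_f$ is therefore at most $1/K$.

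**The approximation error.** Let $P(c)=(1-\varepsilon)c+\varepsilon c^2$ and $t=\sum_{k\ge3}a_k$, noting that $t\le\eta\varepsilon$. The coefficients of $\mathcal C-P$ are $\eta\varepsilon-t,\ -\eta\varepsilon,\ a_3,\ a_4,\dots$. Hence
$$\|\mathcal C-P\|=2\eta\varepsilon,\qquad\|\mathcal C'-P'\|=4\eta\varepsilon.$$
The same identities hold for $M_\psi$, whose value of $\eta$ is $1-\psi^{-2}\le2\varepsilon$. Therefore
$$\|\mathcal C-M_\psi\|\le2\varepsilon(\eta+2\varepsilon),\qquad\|\mathcal C'-M_\psi'\|\le4\varepsilon(\eta+2\varepsilon).\tag{9}$$
By (5) and (9), the errors $e_v=\|C_v-G_v\|$ satisfy the hypotheses of Lemma 12 with $\Delta=2(\eta+2\varepsilon)$. This gives the stated bound at every vertex. ∎

### C.2 Details for Remark 5

In (7), the second moment of the spectral measure changes from $a^2+b^\top b$ to $\psi^2a^2+\psi b^\top b$, so it grows by a factor of at most $\psi^2$. It is averaged at sum vertices. Hence $\int s^2d\nu_f\le p_f(\psi^2)$.

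For a sequence of blocks we have $p_f=\prod_ip_i$, where $p_i(\psi)=\mathbb E[\psi^{L_i}]$ for a random path length $0\le L_i\le B$. Thus
$$p_i(\psi^2)-p_i(\psi)^2\le\mathbb E[(\psi^{L_i}-1)^2]\le(\psi^B-1)(p_i(\psi)-1).$$
Since $p_i(\psi)\ge1$ and $\sum_i(p_i(\psi)-1)\le\zeta-1$, we conclude that
$$\operatorname{Var}(\nu_f)\le\zeta^2\big(e^{(\psi^B-1)(\zeta-1)}-1\big).$$

## D Mathematical details for Section 6

In this section we prove Theorem 6.

**The fixed point.** By (5), the map $F\mapsto\mathcal C\circ(rF+(1-r)\mathrm{id})$ is a contraction of the complete metric space $\mathcal P$, with factor $r\psi=1-\varepsilon/(\zeta-1)<1$. So $Y$ exists and is unique, and $Y_n\to Y$.

Fatou's lemma gives $Y'(1)\le\zeta<\infty$. Differentiating (3) then gives $Y'(1)=\psi(rY'(1)+1-r)$, whose only solution is $Y'(1)=\zeta$.

**An order on $\mathcal P$.** For $U,V\in\mathcal P$ with finite slopes, write $U\preceq V$ if $\mathbb E(N_U-j)_+\le\mathbb E(N_V-j)_+$ for all integers $j$. As degrees are at least 1, it suffices to check $j\ge1$.

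This order is preserved by mixtures. It is also preserved by adding an independent degree to both sides, as we see by conditioning on that degree. Hence $U\preceq V$ implies $U^k\preceq V^k$ for all $k$, and so $\mathcal C\circ U\preceq\mathcal C\circ V$.

**The effect of one layer.** Let $Z_\lambda=(1-\lambda)\mathrm{id}+\lambda Y$. We claim that
$$\mathcal C\circ Z_\lambda\preceq Z_{1-\psi(r-\lambda)}\qquad\text{for }0\le\lambda\le r.\tag{10}$$

Fix $h(k)=(k-j)_+$ with $j\ge1$, and write $\langle h,\sum b_kc^k\rangle=\sum h(k)b_k$. Let $E=\langle h,Y\rangle$, which is finite. Since $h(1)=0$, we have $\langle h,Z_\lambda\rangle=\lambda E$.

The quantity $\langle h,Z_\lambda^k\rangle$ is a polynomial in $\lambda$. Let $X\ge0$ have generating function $Z_\lambda^{k-1}$ and be independent of $N_Y$. Then
$$\frac{d}{d\lambda}\langle h,Z_\lambda^k\rangle=k\,\mathbb E\big[h(X+N_Y)-h(X+1)\big]\ge k\,\mathbb E\big[h(N_Y)-h(1)\big]=kE,$$
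where the inequality uses the convexity of $h$ and $N_Y\ge1$.

We integrate this from $\lambda$ to $r$, multiply by $a_k$, and sum over $k$. Since $\mathcal C\circ Z_r=Y$ by (3), the result is
$$\langle h,\mathcal C\circ Z_\lambda\rangle\le E-\psi(r-\lambda)E,$$
which is (10).

**Induction over the graph.** Let $\lambda_v=(m_v-1)/(\zeta-1)\in[0,1]$. We show that $C_v\preceq Z_{\lambda_v}$ for all $v$.

This holds at the input. It is preserved at sum vertices because $Z_{\lambda_v}$ is an affine function of $m_v$. At a nonlinear vertex, the slope bound $\psi m_u\le\zeta$ says exactly that $\lambda_u\le r$, and a direct calculation gives $\lambda_v=1-\psi(r-\lambda_u)$. So by (10),
$$C_v=\mathcal C\circ C_u\preceq\mathcal C\circ Z_{\lambda_u}\preceq Z_{\lambda_v}.$$

Every convex function on the positive integers is an affine function plus a countable non-negative combination of the functions $(k-j)_+$. The degrees of $C_f$ and $Z_{\lambda_f}$ have the same mean. The stated inequality therefore follows by monotone convergence.

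**Sharpness.** A normalized sum of the input and the $n$-rung ladder has C map $(1-\lambda)\mathrm{id}+\lambda Y_n$. This has the required slope and converges to $Z_\lambda$. After subtracting an affine function we may assume $h\ge0$. Fatou's lemma then shows that the bound is approached as $n\to\infty$, even when it is infinite. ∎

The example in Remark 7 follows by letting $n\to\infty$ in the recursion $Y_{n+1}''(1)=r\psi Y_n''(1)+(\zeta/\psi)^2\mathcal C''(1)$.

## E Mathematical details for Section 7

In this section we prove Theorem 8.

**Part 1.** By Proposition 1 and Theorem 4, $\mathcal K_\zeta$ is the set of limits of the maps $G_f$ along sequences with $\mu(\psi)=\zeta$ and $\psi\to1$. This description doesn't involve $\phi$, and a diagonal argument shows that the set is closed.

The map $s\mapsto M_s$ is continuous in norm, and the probability measures on $[1,S]$ are weakly compact. So $\mathcal E(S)$ is compact, and Theorem 4 gives $\mathcal K_\zeta\subset\mathcal E(S)$.

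For the other inclusion, it suffices to treat finitely supported measures $\nu=\sum_iw_i^2\delta_{s_i}$ on $[1,\zeta]$. Given $\psi$, take a normalized sum of plain networks of depths $D_i=\lfloor\log s_i/\log\psi\rfloor$. All of its slopes are at most $\zeta$, and as $\psi\to1$,
$$G_f=\sum_iw_i^2M_{\psi^{D_i}}\to\int M_s\,d\nu.$$
To make $\mu(\psi)$ exactly $\zeta$, we sum this network with a one-rung saturated ladder whose weight tends to zero. As $\mu$ is strictly increasing, DKS applied to the resulting architecture selects the given $\psi$.

**Part 2.** Deep limits have slope at most $\zeta$, so $M_s\notin\mathcal K_\zeta$ for $s>\zeta$.

For the other constant, let $Y$ solve (3) with $\mathcal C=M_\psi$. It is a limit of the maps $G_f$ of saturated ladders, so each of its limit points as $\psi\to1$ lies in $\mathcal K_\zeta$. Such limit points exist by compactness. Equation (3) rearranges to
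$$(1-r)(Y-c)=\varepsilon Y\big(rY+(1-r)c-1\big).$$
As $\psi\to1$ we have $r\to1$ and $(1-r)/\varepsilon\to\zeta/(\zeta-1)$. So every limit point solves
$$(\zeta-1)Y^2-(2\zeta-1)Y+\zeta c=0.$$
The only continuous solution on $[-1,1]$ that vanishes at 0 is $Y_*$.

To identify its measure, we use the elementary integral
$$\int_1^S\sqrt{\frac{S-s}{s-1}}\,\frac{ds}{s+a}=\pi\left(\sqrt{\frac{S+a}{1+a}}-1\right),\qquad a\ge0.$$
For $c\in(0,1)$ and $z=1/c-1$ we have $M_s(c)/s=1/s-1/(s+1/z)$. Applying the integral with $a=0$ and $a=1/z$ gives
$$\int M_s(c)\,d\nu_*(s)=\frac{\sqrt S-\sqrt{S-(S-1)c}}{2(\zeta-1)}=Y_*(c).$$
Letting $c\to1$ shows that $\nu_*$ has mass 1. The measure of an ensemble is unique, so $Y_*\notin\mathcal E(t)$ for any $t<S$.

**Part 3.** Each $M_s$ is a real Möbius map with positive determinant, so it preserves the upper half-plane. For $s>1$ its only pole is at $s/(s-1)$. Every element of $\mathcal E(S)$ therefore has the stated properties, with $R=S/(S-1)$.

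For the converse we use the Nevanlinna representation (Donoghue, 1974, Chapter II). Suppose a holomorphic self-map of the upper half-plane continues analytically, with real values, across $(-\infty,R)$. Then it has the form
$$F(c)=a+bc+\int_{[R,\infty)}\Big(\frac1{t-c}-\frac t{1+t^2}\Big)d\rho(t),$$
where $a\in\mathbb R$, $b\ge0$, and $\rho$ is a positive measure with $\int(1+t^2)^{-1}d\rho<\infty$.

Our $F$ is real on $[-1,1]$, and hence on $(-\infty,R)$, so this applies. Subtracting $F(0)=0$ gives
$$F(c)=bc+\int\frac{c}{t(t-c)}\,d\rho(t)=bM_1(c)+\int M_{t/(t-1)}(c)\,\frac{d\rho(t)}{t(t-1)}.$$
The total weight is $F(1)=1$. So $F\in\mathcal E(\zeta)\subset\mathcal K_\zeta$ for $\zeta=R/(R-1)$. ∎

## F Mathematical details for Section 8

In this section we prove Theorem 11.

### F.1 Removing the activation function

Let $T_v$ be $\varepsilon$ times the solution of (4) with $M_\psi$ and $G_u$ in place of $\mathcal C$ and $C_u$. At a nonlinear vertex,
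$$\varepsilon\Theta_v-T_v=(\mathcal C'\circ C_u)\big[(\varepsilon\Theta_u-T_u)+\varepsilon(C_u-G_u)\big]+\big[\mathcal C'\circ C_u-M_\psi'\circ G_u\big](T_u+\varepsilon G_u).$$
Here $\|\mathcal C'\circ C_u\|=\psi$ and $\|T_u+\varepsilon G_u\|=m_v-1\le\zeta-1$. By Proposition 1 and Appendix C, $\|C_u-G_u\|=O(\varepsilon)$. By (5), (9), and $M_\psi''(1)=2\psi\varepsilon$, the second bracket has norm $O(\varepsilon^2)$.

Lemma 12 now gives $\|\varepsilon\Theta_f-T_f\|=O(\varepsilon)$, uniformly over architectures.

### F.2 Comparing coefficients

Define formal series $G_v(c;\tau)$ in the same way as $G_v$, but with the rule $G_v=M_\psi(\tau G_u)$ at nonlinear vertices. The $k$-th coefficient $g_k(\tau)$ of $G_f(c;\tau)$ is a polynomial in $\tau$ with non-negative coefficients. Differentiating the rule at $\tau=1$ reproduces (4), so the $k$-th coefficient of $T_f$ is $t_k=\varepsilon g_k'(1)$.

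The function $\ell(y)=\log g_k(\psi^y)$ is convex, and
$$\frac{t_k}{g_k(1)}=\frac{\varepsilon}{\log\psi}\,\ell'(0),\qquad1\le\frac\varepsilon{\log\psi}\le\zeta.$$
We bound $\ell'(0)$ by estimating $\ell$ at three points.

**At $\tau=1$.** By Theorem 4 and Jensen's inequality,
$$g_k(1)=\int s^{-k}(s-1)^{k-1}d\nu_f\ge S^{-k}(m_f-1)^{k-1}.$$

**At $\tau=\psi$.** We have $M_\psi(\psi x)=x/(1-\varepsilon x)$. So the series $G_v(c;\psi)/c$ obey the recursion of Lemma 13, with $d_v=\varepsilon$ and weights $w_i^2$. By Lemma 12 the associated numbers $K_v$ are at most $\zeta-1$. Hence
$$g_k(\psi)\le2\big(4(\zeta-1)\big)^{k-1}.$$

**At $\tau=\psi^{-y}$ with $y>0$.** The point $x=(\psi^{1+y}-1)/\varepsilon\ge1+y$ satisfies $M_\psi(\tau x)=x$. The series for $M_\psi$ converges at $\tau x$, because $\varepsilon\tau x=\psi-\tau<\psi$. So $G_v(x;\tau)=x$ for all $v$, and
$$g_k(\psi^{-y})\le(1+y)^{1-k}.$$

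By convexity, the first two estimates give
$$\ell'(0)\le\ell(1)-\ell(0)\le\log(2S)+(k-1)\log\frac{4(\zeta-1)S}{m_f-1}.$$
For $k\ge2$ and $y=eS^2/(m_f-1)-1$, the first and third give
$$y\,\ell'(0)\ge\ell(0)-\ell(-y)\ge(k-1)(1+\log S)-\log S\ge k/2.$$

It remains to bound $t_1$ from below. Attaching the vertex as a superscript, at $\tau=1$ a nonlinear vertex satisfies
$$t_1^v=\frac{t_1^u+\varepsilon g_1^u}{\psi},\qquad g_2^v=\frac{g_2^u}{\psi}+\frac{\varepsilon(g_1^u)^2}{\psi^2}.$$
Since $g_1^u\le1$, induction gives $t_1\ge g_2(1)\ge(m_f-1)S^{-2}g_1(1)$.

Together these bounds show that
$$\Lambda^{-1}kg_k(1)\le t_k\le\Lambda kg_k(1)\qquad\text{for all }k\ge1,\tag{11}$$
where $\Lambda$ depends only on $\zeta$ and a positive lower bound for $m_f-1$.

### F.3 Passing to the limit

Along our sequence, $\nu_f\to\nu$ weakly on $[1,S]$, by compactness and the uniqueness of $\nu$. Hence $m_f\to m>1$ and $g_k(1)\to b_k$. Since $g_k(1)\le(1-1/S)^{k-1}$, Equation (11) makes the sequence $T_f$ precompact in norm. Precompactness of $\varepsilon\Theta_f$ and Part 1 now follow from Appendix F.1 and (11).

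For Part 2, note that $b_k^{1/k}\to1-1/\bar s$. By Part 1, $T$ has radius of convergence $R=\bar s/(\bar s-1)$. Its coefficients are non-negative, so by Pringsheim's theorem it is singular at $R$. The largest ellipse with foci $\pm1$ inside which $T$ is holomorphic therefore has semi-axes $R$ and $\sqrt{R^2-1}$.

For a function analytic on $[-1,1]$, the coefficients $c_j$ of its expansion in Jacobi polynomials satisfy $\limsup|c_j|^{1/j}=1/\varrho$, where $\varrho$ is the sum of the semi-axes of this largest ellipse (Szegő, 1975, Theorem 9.1.1). By the Funk–Hecke formula, $\omega_j$ is such a coefficient up to a factor that is polynomially bounded above and below in $j$. Finally,
$$\varrho=R+\sqrt{R^2-1}=\frac{\sqrt{2\bar s-1}+1}{\sqrt{2\bar s-1}-1},$$
which completes the proof. ∎
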